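# All-Reduce of Linear Sketches Matches the Total Error of Every Gradient Compressor, Given Unbounded Decoding Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressors such as Top-$k$ and low-rank truncation are nonlinear, so $P$ workers cannot apply them to their average gradient by adding compressed messages. We show that a linear sketch can nevertheless match the total error-feedback residual of any compressor.

Fix a compressor whose $m$-bit messages are decoded without reference to its earlier messages. Using shared randomness, the workers all-reduce $O(m/\varepsilon^4+\log(T/\delta)/\varepsilon^2)$ real Gaussian measurements in each of $T$ iterations. With probability $1-\delta$, the root of their total squared residual is within a factor $1+\varepsilon$ of that of the best message sequence, chosen centrally and in hindsight for the same gradients. This needs no assumption on the gradients, and the number of measurements has no further dependence on the dimension or on $P$. Given public bounds on the step lengths, each measurement can be a modular integer of $O(\log(P/\gamma))$ bits, at an additive error of $O(\gamma)$ times those bounds.

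Decoders with memory are matched using a variable number of measurements and one tuning parameter. We derive convergence rates for smooth non-convex objectives. The general decoder takes exponential time. For low-rank updates we also give a polynomial-time method that loses logarithmic factors.

## 1 Introduction

Synchronous stochastic gradient descent (SGD) minimizes $f:\mathbb R^d\to\mathbb R$ with $P$ workers that share a model $v_t$. In iteration $t$, worker $p$ computes a stochastic gradient $g_t^p$ at $v_{t-1}$. Applying these gradients in full would give

$$x_t=x_{t-1}-\alpha g_t,\qquad g_t=\frac1P\sum_{p=1}^P g_t^p,\qquad x_0=v_0=0. \tag{1}$$

With compression and error feedback, the model only follows $x_t$, and the residual $x_t-v_t$ waits at the workers. The standard analyses [Stich et al., 2018; Alistarh et al., 2018; Stich and Karimireddy, 2020] charge compression through the *total error*

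$$\mathcal E_n=\sum_{t=1}^n\|x_t-v_t\|^2. \tag{2}$$

One would like to apply a good compressor to the averaged residual, but no worker holds that vector. Gathering $P$ locally compressed messages costs $P$ times the message length. All-reduce avoids this factor, but it needs messages that can be added, which is a main obstacle to using compression at scale [Vogels et al., 2019; Agarwal et al., 2022].

The gTop-$k$ method [Shi et al., 2019a] imitates the central Top-$k$ by truncating after every merge in a tree. Its analysis [Shi et al., 2019b], our starting point, *assumes* that the result is as accurate as random-$k$ applied to the average. Behind this assumption lies a general question: how well can workers that only combine short messages compete with a compressor that sees the average?

We answer it for the total error, with the benchmark raised from random-$k$ to an arbitrary compressor used optimally in hindsight on the same gradients. Our contributions are as follows.

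- For every $m$-bit compressor with a memoryless decoder, one all-reduce of $O(m+\log(T/\delta))$ shared random measurements per iteration matches the least possible total error within any fixed factor above 1, with probability $1-\delta$ (Theorem 1). Given public step-length bounds, $O(\log P)$ bits per measurement suffice up to a small additive error. Decoding takes exponential time.
- With a variable number of real measurements and a tuning parameter, the result extends to decoders with memory and to variable-length codes (Theorem 2). No fixed number proportional to the average rate suffices in that generality.
- For smooth objectives and unbiased averaged gradients of bounded variance, we bound the convergence rate in terms of the hindsight optimum (Theorem 3). For rank-$k$ updates we give a polynomial-time method with logarithmic losses in message length and expected error (Theorem 4).

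## 2 Related Work

Existing methods make particular compressors fit all-reduce. gTop-$k$ and Ok-Top$k$ [Li and Hoefler, 2022] re-sparsify sums, and their analyses assume that the outcome is accurate for the average. PowerSGD [Vogels et al., 2019] uses the linearity of a power iteration. DynamiQ [Han et al., 2026] designs quantization for multi-hop reduction.

Sketching gives the closest guarantees. Sketched-SGD [Ivkin et al., 2019] and ARC-Top-$K$ [Chen et al., 2025] provably contract the averaged vector. Their proven factor is the fraction of coordinates kept, which shared random selection also achieves. FetchSGD [Rothchild et al., 2020] obtains its bounds under heavy-hitter assumptions. Sahu et al. [2021] proposed the total error as the objective of sparsification. They optimize a simplified model in which the vectors to be compressed do not depend on earlier choices.

For a single vector, it is known that a compression code yields a compressed-sensing decoder [Jalali and Maleki, 2016]. By random projection, $O(m/\varepsilon^2)$ measurements locate a codeword within a factor $1+\varepsilon$ of the nearest. Using this in every iteration does not give our result. A contraction factor $1-1/c$ survives such a loss only if $\varepsilon=O(1/c)$, and for Top-$k$, where $c=d/k$, the resulting measurement bound exceeds $d$. Moreover, greedy choices need not be the best sequence of choices.

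We use several known tools: the median distance estimator of Indyk [2006], modular measurements [Körner and Marton, 1979; Boufounos, 2012], weights with restarts [Herbster and Warmuth, 1998], and a level-set comparison modeled on the good-$\lambda$ inequalities of Burkholder and Gundy [1970]. Linder and Lugosi [2001] studied sequential lossy coding that competes with a reference class of quantizers.

Our result differs from the guarantees above in three ways. 1) One construction covers all compressors. 2) The benchmark is the best message sequence for the realized gradients, rather than a worst-case contraction factor. 3) The guarantee is multiplicative at a fixed message length, however much the residual varies in scale over time.

## 3 The Algorithm

**Compressors.** An *$m$-bit compressor with a memoryless decoder* has decoding maps $U_t:\{0,1\}^m\to\mathbb R^d$. Messages $b_1,b_2,\dots$ produce the models $w_t=\sum_{s\le t}U_s(b_s)$. The map $U_t$ is known to all workers in iteration $t$ and may be random, but it does not take earlier messages as an argument. Our benchmark is

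$$\mathrm{OPT}_n=\min_{b_1,\dots,b_n}\sum_{t=1}^n\|x_t-w_t\|^2. \tag{3}$$

No encoder does better on the sequence $x_t$, even one that has memory and knows the future. The definition covers finite-precision Top-$k$, low-rank factorizations, scalar and vector quantizers, and autoencoders with a fixed decoder.

**Measurements.** Worker $p$ keeps $x_t^p=x_{t-1}^p-\alpha g_t^p$, whose average over $p$ is $x_t$. We drop $t$ for the moment. Fix $0<\theta\le1/12$ and an odd $K$. The workers draw shared independent vectors $\phi_1,\dots,\phi_K\sim N(0,I_d)$ and use one of two modes.

- *Exact mode.* They all-reduce the real numbers $z_j=\langle\phi_j,x\rangle$. We set $\gamma=\kappa=0$ and $R=\Lambda=\infty$.
- *Modular mode.* Given $\gamma\in(0,\theta]$ and a public scale $R>0$, set
$$\kappa=\gamma R,\qquad h=\kappa/P,\qquad Q=\lceil 60P/(\gamma\theta)\rceil,\qquad \Lambda=Qh.$$
Worker $p$ rounds $\langle\phi_j,x^p\rangle/(Ph)$ to the nearest integer. These integers are summed modulo $Q$, and $z_j$ is $h$ times the result.

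Let $|u|_\Lambda$ be the distance from $u$ to $\Lambda\mathbb Z$, with $|u|_\infty=|u|$. Let $\omega\approx0.6745$ be the median of $|Z|$ for $Z\sim N(0,1)$. Every worker can compute the *score* of a point $y$, an estimate of $\|x-y\|$:

$$D(y)=\omega^{-1}\operatorname{median}_j\,|z_j-\langle\phi_j,y\rangle|_\Lambda .$$

**Comparisons.** A *comparison at level $a$* takes finitely many points with positive weights whose total lies in $[2^{-a},1]$. It makes fresh measurements and returns three things:

- the least $\rho$ such that the points with $D\le\rho$ have total weight at least $2^{-a}$;
- a point $v$ drawn from those points in proportion to weight, using shared randomness;
- the *winners*, which are the points with $D<\rho$. Their total weight is below $2^{-a}$.

Algorithm 1 keeps a weighted list of *paths*. A path starts at an earlier model $v_s$ and follows some sequence of messages from there. In modular mode it needs a public number $\nu_t>0$ with $\nu_t\ge\|x_t-x_{t-1}\|$. If $\|g_t\|\le G$, one can take $\nu_t=\alpha G$. Otherwise one scalar all-reduce of the local gradient norms supplies a bound.

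**Algorithm 1** Sketched error feedback at worker $p$

```
Initialize v_0 = x_0^p = 0, r_0 = 0, and one path at position 0 with weight 1
for t = 1, ..., T do
    x_t^p = x_{t-1}^p - α g_t^p
    In modular mode, set R_t = r_{t-1} + ν_t and κ_t = γ R_t
    Replace each path, at position y with weight π, by its 2^m
        extensions, at positions y + U_t(b) with weights 2^{-m-2} π
    Compare, at level a, all paths and the idle point v_{t-1} with
        weight 1/4; obtain ρ_t, the new model v_t, and the winners
    Multiply the weight of every winning path by 2^a
    Add a new path at position v_t with weight 1
    r_t = (ρ_t + κ_t) / (1 - θ)
end for
```

The idle point is used only in the comparison. All workers hold the same list and the same model.

## 4 Convergence Analysis

### 4.1 Notations and Assumptions

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Set

$$\theta=\varepsilon/12,\qquad a=\lceil2(m+2)/\theta^2\rceil,\qquad K=\text{least odd integer}\ \ge13\theta^{-2}\big(a+\ln(3T/\delta)\big). \tag{4}$$

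**Assumption A.** The randomness of each comparison is independent of everything determined before it, including the current gradients, decoder and scale.

Gradients may depend arbitrarily on all earlier randomness. Theorems 1 and 2 make no statistical assumption beyond Assumption A. The convergence rates also use the following.

**Assumption B.** The function $f$ is $L$-smooth, and $\Delta=f(0)-\inf f<\infty$. Given the past, the average $g_t$ has mean $\nabla f(v_{t-1})$ and variance at most $\sigma^2/B$, where $B$ is the total mini-batch size.

Let $D^\circ(y)=\omega^{-1}\operatorname{median}_j|\langle\phi_j,x-y\rangle|_\Lambda$ be the score without rounding. Rounding changes each $z_j$ by at most $Ph/2$ modulo $\Lambda$, so

$$|D(y)-D^\circ(y)|\le\kappa\quad\text{for all }y. \tag{5}$$

We call $y$ *overestimated* if $D^\circ(y)>(1+\theta)\|x-y\|$. We call it *underestimated* if $D^\circ(y)<(1-\theta)\min\{\|x-y\|,4R\}$.

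For the analysis only, each path also carries a *shadow weight*. It is initialized and split like the weight, but it is multiplied by $2^a$ when the path is overestimated, rather than when it wins. Iteration $t$ is *good* if

1. the idle point is not overestimated;
2. $v_t$ is not underestimated; and
3. the overestimated paths have total shadow weight at most $2^{-a}$ before the multiplication.

The proof has two ideas. First, no path can beat the algorithm in more than a small fraction of the iterations of its life. Those few iterations could still carry most of the error. Second, we rule this out by considering every error level separately, and restarting the competitor's path just before the errors exceed that level.

### 4.2 Main Results

**Lemma 1.** *A fixed point $y$ is overestimated with probability at most $\beta=e^{-\theta^2K/13}$. The same bound holds for being underestimated.*

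*Proof.* The case $y=x$ is trivial. Otherwise the variables $X_j=\langle\phi_j,x-y\rangle$ are independent copies of $\|x-y\|Z$. The density of $|Z|$ exceeds $0.48$ on $[0,1]$. Hence each of the events $|Z|>(1+\theta)\omega$ and $|Z|\le(1-\theta)\omega$ has probability at most $\frac12-0.3\theta$. Since $|X_j|_\Lambda\le|X_j|$,

$$\Pr\big[|X_j|_\Lambda>(1+\theta)\omega\|x-y\|\big]\le\tfrac12-0.3\theta .$$

Now put $u=(1-\theta)\omega\min\{\|x-y\|,4R\}$, and consider modular mode. The density of $X_j$ decreases on $(0,\infty)$. So for each integer $i\ge1$,

$$\Pr\big[|X_j-i\Lambda|\le u\big]\le\frac{2u}{\Lambda}\Pr\big[(i-1)\Lambda+u<X_j\le i\Lambda+u\big].$$

Summing over $i$ and both signs, and using $u\le2.7R$ and $\Lambda\ge60R/\theta$, gives

$$\Pr[|X_j|_\Lambda\le u]\le\Pr[|X_j|\le u]+2u/\Lambda\le\tfrac12-0.2\theta .$$

In exact mode the term $2u/\Lambda$ is absent. Either kind of error therefore requires at least half of $K$ independent events, each of probability at most $\frac12-0.2\theta$. Hoeffding's inequality bounds its probability by $e^{-0.08\theta^2K}\le\beta$. □

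**Lemma 2.** *Suppose that iterations $1,\dots,n$ are good. At the comparison of every iteration $t\le n+1$, the weights of the paths total at most $2/3$, and so do the shadow weights. A path started at $v_s$ and followed through iterations $s+1,\dots,s+\ell\le n$ is a winner or is overestimated in at most $\theta^2\ell$ of them.*

*Proof.* Let $W_t$ be the total weight of the paths at comparison $t$, so $W_1=1/4$. After multiplication, the winners weigh at most 1 in total. The new path weighs 1, and extension divides the total by 4. Thus $W_{t+1}\le(W_t+2)/4$, and $W_t\le2/3$ by induction.

In particular, every single weight is at most 1 after the multiplication. A path with $j$ wins in $\ell$ iterations then has weight $2^{aj-(m+2)\ell}$. Hence $j\le(m+2)\ell/a\le\theta^2\ell/2$. By condition 3, the same argument applies to shadow weights and overestimates. □

**Lemma 3.** *With probability at least $1-\delta$, all $T$ iterations are good. If iterations $1,\dots,t$ are good, then $\|x_t-v_t\|\le r_t$.*

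*Proof.* Condition on everything before comparison $t$, and suppose that the earlier iterations were good. The points and both sets of weights are then fixed, and each set of weights totals at most 1.

By Lemma 1, condition 1 fails with probability at most $\beta$. The underestimated points have expected weight at most $\beta$, and $v_t$ is drawn from a set of weight at least $2^{-a}$. So condition 2 fails with probability at most $2^a\beta$. By Markov's inequality, so does condition 3. Since $3\cdot2^a\beta\le\delta/T$ by (4), the first claim follows.

In exact mode, the second claim follows from condition 2 and $D(v_t)\le\rho_t$. In modular mode, induction gives $\|x_t-v_{t-1}\|\le R_t$. The idle point alone has weight at least $2^{-a}$, so $\rho_t\le D(v_{t-1})\le(1+\theta+\gamma)R_t$. By condition 2 and (5),

$$(1-\theta)\min\{\|x_t-v_t\|,4R_t\}\le\rho_t+\kappa_t\le(1+\theta+2\gamma)R_t<4(1-\theta)R_t .$$

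The minimum is therefore $\|x_t-v_t\|$, and it is at most $r_t$. □

For any message sequence, with models $w_t$, define

$$e_t=\|x_t-w_t\|,\qquad u_t=r_t+e_t,\qquad \xi_t=\max\Big\{0,\ \frac{\rho_t-\kappa_t}{1+\theta}-e_t\Big\}.$$

Here $\xi_t$ measures how far the algorithm trails this competitor.

**Lemma 4.** *If iterations $1,\dots,n$ are good, then for every message sequence and every $\lambda>0$,*

$$\#\{1\le t\le n:\xi_t>\lambda\}\le\theta^2\,\#\{1\le t\le n:u_t>\lambda\}. \tag{6}$$

*Proof.* Split $\{1\le t\le n:u_t>\lambda\}$ into maximal intervals. Since $\xi_t\le r_t\le u_t$, each iteration counted on the left lies in one of them. Let $I=\{s+1,\dots,s+\ell\}$ be such an interval. By maximality and $u_0=0$, we have $u_s\le\lambda$. Lemma 3 then gives $\|v_s-w_s\|\le r_s+e_s\le\lambda$.

Consider the path that starts at $v_s$ and follows the competitor's messages. Its position at time $t\in I$ is $y_t=v_s+w_t-w_s$, so $\|x_t-y_t\|\le e_t+\lambda$. If it is neither a winner nor overestimated at time $t$, then

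$$\rho_t\le D(y_t)\le(1+\theta)(e_t+\lambda)+\kappa_t,$$

which means $\xi_t\le\lambda$. By Lemma 2, at most $\theta^2\ell$ iterations of $I$ remain. Summing over the intervals proves (6). □

**Theorem 1.** *Run Algorithm 1 with parameters (4) for any $m$-bit compressor with a memoryless decoder, under Assumption A. With probability at least $1-\delta$, for all $n\le T$,*

$$\sqrt{\mathcal E_n}\le(1+\varepsilon)\sqrt{\mathrm{OPT}_n}+4\gamma\Big(\sum_{t\le n}\nu_t^2\Big)^{1/2}. \tag{7}$$

*More precisely, (7) holds whenever the first $n$ iterations are good. Each iteration all-reduces $K=O(m/\varepsilon^4+\log(T/\delta)/\varepsilon^2)$ measurements. In exact mode they are real numbers and the last term is absent. In modular mode, with $0<\gamma\le\varepsilon/12$ and public bounds $\nu_t$, each has $O(\log(P/\gamma))$ bits.*

*Proof.* Take the messages that attain $\mathrm{OPT}_n$. This is allowed because Lemma 4 holds for all message sequences at once. Regard $r,e,u,\xi,\kappa,\nu$ as vectors indexed by $1,\dots,n$. Multiplying (6) by $2\lambda$ and integrating over $\lambda>0$ gives

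$$\|\xi\|\le\theta\|u\|\le\theta(\|r\|+\|e\|).$$

By the definitions, $(1-\theta)r_t=\rho_t+\kappa_t\le(1+\theta)(e_t+\xi_t)+2\kappa_t$, and $\|\kappa\|\le\gamma(\|r\|+\|\nu\|)$. Combining these bounds,

$$(1-2\theta-\theta^2-2\gamma)\|r\|\le(1+\theta)^2\|e\|+2\gamma\|\nu\| .$$

As $\gamma\le\theta\le1/12$, the coefficient on the left is at least $1-4.1\theta>1/2$. Also $(1+\theta)^2\le(1+12\theta)(1-4.1\theta)$. Hence $\|r\|\le(1+\varepsilon)\|e\|+4\gamma\|\nu\|$, and Lemma 3 completes the proof. □

We next remove the restriction on the decoder. A *general code* is a finite nonempty set of descriptions $i$ of a whole run, with lengths $\ell(i)$ satisfying $\sum_i2^{-\ell(i)}\le1$. Description $i$ specifies a model $w_t(i)$, which all workers can evaluate in iteration $t$. This includes predictive decoders, entropy coding and threshold sparsifiers. Write $E_n(i)=\sum_{t\le n}\|x_t-w_t(i)\|^2$.

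**Theorem 2.** *For every general code and every $\lambda>0$, there is an exact-mode method, possibly using several all-reduces per iteration, with the following property under Assumption A. With probability at least $1-\delta$, for all $n\le T$ and all $i$,*

$$\mathcal E_n\le(1+\varepsilon)E_n(i)+5\lambda(\ell(i)+n),$$

*and the first $n$ iterations use $O\big(\varepsilon^{-2}[\ell(i)+E_n(i)/\lambda+n\log(T/\delta)]\big)$ measurements.*

*Proof.* Keep a probability vector on the descriptions, initially proportional to $2^{-\ell(i)}$. Let $\theta=\varepsilon/12$ and $a_0=\lceil\log_2(4T/\delta)\rceil$.

In iteration $t$, compare the points $w_t(i)$ at levels $a=a_0,2a_0,4a_0,\dots$. At level $a$ use the least odd $K\ge26a/\theta^2$, so that $\beta\le4^{-a}$. Stop at the first level $a_t$ at which $\rho^2\le\lambda a_t$, and let $v_t$ be the point drawn there. This happens almost surely, since $\rho\le(1+\theta)\max_i\|x_t-w_t(i)\|$ with probability tending to 1.

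Let $A_t(i)$ be the highest level at which $i$ won, or 0 if there is none. Multiply the weight of $i$ by $2^{A_t(i)/2}$ and renormalize. Define shadow weights in the same way from $A'_t(i)$, the highest level at which $i$ was overestimated.

Call an iteration good if, at each level $a$ used, the drawn point is not underestimated and the overestimated points have shadow weight at most $2^{-a}$. As in Lemma 3, this fails with probability at most $\sum_a2\cdot2^{-a}\le\delta/T$.

Suppose all iterations are good. Both normalizing constants are at most $1+\sum_a2^{-a/2}\le2$. The weights of $i$ start at $2^{-\ell(i)}$ or more and never exceed 1, so

$$\sum_{t\le n}H_t\le4(\ell(i)+n),\qquad\text{where } H_t=A_t(i)+A_t'(i). \tag{8}$$

Put $e_t=\|x_t-w_t(i)\|$. At every level $a$ used, either $H_t\ge a$, or $i$ is neither a winner nor overestimated and so $\rho\le(1+\theta)e_t$. At the last level this gives

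$$(1-\theta)^2\|x_t-v_t\|^2\le\rho^2\le(1+\theta)^2e_t^2+\lambda H_t .$$

Summing and using (8) proves the error bound.

If $a_t>a_0$, then $\rho^2>\lambda a_t/2$ at level $a_t/2$. The same alternative gives $a_t\le a_0+2H_t+3e_t^2/\lambda$. Iteration $t$ uses $O(a_t/\varepsilon^2)$ measurements, so (8) also proves the communication bound. □

For example, suppose some description of at most $mT$ bits has total error at most a known $E>0$, where $m\ge1$. Taking $\lambda=\varepsilon E/((m+1)T)$ gives $\mathcal E_T\le(1+6\varepsilon)E$. The average number of measurements per iteration is $O(m/\varepsilon^3+\log(T/\delta)/\varepsilon^2)$.

We turn to convergence. Let $\chi_t$ indicate that iterations $1,\dots,t$ are good, with $\chi_0=1$. Let $\tau$ be the largest $t\le T$ with $\chi_t=1$, and put

$$\Gamma=\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\chi_t\|\nabla f(v_t)\|^2\big].$$

All the indicators equal 1 with probability at least $1-\delta$.

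**Theorem 3.** *Under Assumptions A and B, with $\alpha\le1/(2L)$, Algorithm 1 satisfies*

$$\Gamma\le\frac{2\Delta}{\alpha T}+\frac{\alpha L\sigma^2}{B}+\frac{2L^2}{T}\,\mathbb E\Big[\Big((1+\varepsilon)\sqrt{\mathrm{OPT}_\tau}+4\gamma\big(\textstyle\sum_{t\le\tau}\nu_t^2\big)^{1/2}\Big)^2\Big].$$

*Proof.* We use the usual auxiliary-sequence argument. Smoothness gives

$$-\langle\nabla f(x),\nabla f(v)\rangle\le-\tfrac34\|\nabla f(v)\|^2+L^2\|x-v\|^2 .$$

Since $\alpha L\le1/2$, conditionally on the first $t$ iterations we have

$$\mathbb E f(x_{t+1})\le f(x_t)-\frac\alpha2\|\nabla f(v_t)\|^2+\alpha L^2\|x_t-v_t\|^2+\frac{\alpha^2L\sigma^2}{2B}.$$

Multiply by $\chi_t$, which those iterations determine, and sum over $t<T$. The function values telescope up to time $\min\{\tau+1,T\}$, giving

$$\Gamma\le\frac{2\Delta}{\alpha T}+\frac{\alpha L\sigma^2}{B}+\frac{2L^2}{T}\,\mathbb E\,\mathcal E_\tau . \tag{9}$$

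Now apply (7) with $n=\tau$. □

Inequality (9) does not use how $v_t$ is produced. It also holds for the method of Theorem 2, and for any method if we set $\chi_t\equiv1$.

### 4.3 Discussion

Any bound on the total error of a centralized compressor, fed the gradients of our run, bounds $\mathrm{OPT}$ and so transfers to the all-reduce method. The local gradients may be heterogeneous and may cancel. Merging $N$ codebooks adds only $\lceil\log_2N\rceil$ to $m$, so one run also matches the best way of switching among $N$ compressors. Modular addition is associative, so the result is the same on a tree, on a ring, or under secure aggregation [Bonawitz et al., 2017].

Two features of the theorems are necessary. Let $x_t=0$ for $t<T$ and $x_T\sim N(0,I_d)$. Given $K\le d/2$ linear measurements, $x_T$ remains Gaussian in at least $d/2$ dimensions. Any model computed from them has squared error at least $d/4$, except with probability $e^{-\Omega(d)}$. For any fixed $C\ge1$, a net of the ball of radius $2\sqrt d$ describes $x_T$ with $O(d)$ bits and squared error at most $d/(8C)$, again except with probability $e^{-\Omega(d)}$.

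- Taking $T=1$ shows that a constant error ratio requires $K=\Omega(m)$. So Theorem 1 is optimal in $m$.
- A decoder with memory can collect these bits in advance at a rate of $O(d/T)$ per iteration. So the number of measurements in Theorem 2 must be allowed to vary.

The results also have limits. Algorithm 1 stores about $2^{mt}$ paths at time $t$, so Theorem 1 concerns communication and not running time. The benchmark is evaluated on the gradients of our run, and a separate run of the compressor would meet other gradients. We do not claim that the powers of $\varepsilon$ are optimal.

## 5 Applications

### 5.1 Sparse and Low-Rank Updates

Let $\mathcal C$ be the set of $k$-sparse vectors, with $D_{\mathcal C}=k$, or the set of $n_1\times n_2$ matrices of rank at most $k$, with $D_{\mathcal C}=k(n_1+n_2)$ and the Frobenius norm. Let $\mathrm{OPT}^{\mathcal C}_n$ be the least total error of a real-valued sequence with $w_0=0$ and all increments in $\mathcal C$.

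**Corollary 1.** *Suppose Assumption A holds and $\|g_t\|\le G$ for a known $G>0$. There is a codebook with $m=O(D_{\mathcal C}\log(dT/\gamma))$ for which modular mode gives*

$$\sqrt{\mathcal E_n}\le(1+\varepsilon)\sqrt{\mathrm{OPT}_n^{\mathcal C}}+6\gamma\alpha G\sqrt n\qquad\text{for all }n\le\tau .$$

*Proof.* The zero sequence has total error at most $T^3\alpha^2G^2$. An optimal sequence therefore has increments of norm at most $3T^{3/2}\alpha G$. Encode each such increment to accuracy $\gamma\alpha G/T$, by listing its support and rounding its entries, or by rounding the entries of its two factors. This takes the stated number of bits and moves each $w_t$ by at most $\gamma\alpha G$. Apply Theorem 1 with $\nu_t=\alpha G$. □

Let $\Pi$ be Top-$k$ or rank-$k$ truncation. Centralized error feedback on our gradients has residuals $\epsilon_t=y_t-\Pi(y_t)$, where $y_t=\epsilon_{t-1}-\alpha g_t$ and $\epsilon_0=0$. Let $c\ge1$ be a constant with $\|\epsilon_t\|^2\le(1-1/c)\|y_t\|^2$ almost surely for all $t$. The values $d/k$ and $\min\{n_1,n_2\}/k$, respectively, always qualify. Smaller values qualify when the $y_t$ are compressible.

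**Corollary 2.** *In the setting of Corollary 1, with Assumption B, $\varepsilon=1$ and $\alpha\le1/(12cL)$,*

$$\Gamma\le\frac{4\Delta}{\alpha T}+\frac{8\alpha L\sigma^2}{B}+2\gamma^2G^2 .$$

*The best such $\alpha$ gives $\Gamma=O\big(\sqrt{L\Delta\sigma^2/(BT)}+cL\Delta/T+\gamma^2G^2\big)$.*

*Proof.* Put $q_0=0$ and $q_t=\mathbb E[\chi_{t-1}\|\epsilon_t\|^2]$. Separating the noise and applying Young's inequality gives

$$q_t\le\Big(1-\frac1{2c}\Big)q_{t-1}+2c\alpha^2\,\mathbb E[\chi_{t-1}\|\nabla f(v_{t-1})\|^2]+\frac{\alpha^2\sigma^2}B .$$

Hence $\mathbb E\,\mathrm{OPT}_\tau^{\mathcal C}\le\sum_tq_t\le T(4c^2\alpha^2\Gamma+2c\alpha^2\sigma^2/B)$. By Corollary 1, $\mathcal E_\tau\le8\,\mathrm{OPT}_\tau^{\mathcal C}+72\gamma^2\alpha^2G^2T$. So the last term of (9) is at most $\Gamma/2+3\alpha L\sigma^2/B+\gamma^2G^2$. Since $\Gamma\le G^2$ is finite, we can rearrange. □

The form of this rate is known for a single machine [Stich and Karimireddy, 2020]. Here an all-reduce method attains it with the constant $c$ of the *centralized* compressor, and with no assumption on the accuracy of aggregation. The term $\gamma^2G^2$ decreases exponentially in the word length.

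### 5.2 A Polynomial-Time Method for Low-Rank Updates

Now let $\mathcal C$ be the matrices of rank at most $k$. We use the following case of [Tropp et al., 2017, Theorem 4.3]. If $4k'+3\le\min\{n_1,n_2\}$, there is a random linear sketch of $O(k'(n_1+n_2))$ numbers from which one computes, in polynomial time, a matrix $\hat Y$ with

$$\mathbb E\|Y-\hat Y\|^2\le4\min_{\operatorname{rank}Y'\le k'}\|Y-Y'\|^2\quad\text{for every fixed }Y. \tag{10}$$

Let $J$ be the least $j\ge0$ with $16k2^j+3>\min\{n_1,n_2\}$. Then $J\le\log_2(\min\{n_1,n_2\}/k)$. We apply (10) on dyadic time scales, a standard device in streaming algorithms.

**Theorem 4.** *Given fresh shared randomness and real arithmetic, there is a polynomial-time method that all-reduces $O(k(n_1+n_2)(J+1))$ numbers per iteration and satisfies $\mathbb E\,\mathcal E_T\le16J^2\,\mathbb E\,\mathrm{OPT}_T^{\mathcal C}$.*

*Proof.* Set $x_t=w_t=0$ for $t\le0$. Let $X_{j,i}$ be the average of $x_t$ over the block $(i-1)2^j<t\le i2^j$. For $i\ge1$ and $j<J$, the *parent* of block $(j,i)$ is $(j+1,i')$, where $i'=\lfloor(i-1)/2\rfloor$.

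When block $(j,i)$ ends, the workers take a fresh sketch of $Y_{j,i}=X_{j,i}-X_{j+1,i'}$ with $k'=4k2^j$. At level $J$ they send $X_{J,i}$ in full, so $\hat X_{J,i}=X_{J,i}$. Each message is the average of local messages and has $O(k2^j(n_1+n_2))$ entries. It is sent evenly over iterations $i2^j,\dots,(i+1)2^j-1$, which gives the stated cost.

A parent's message finishes no later than its child's. The workers can therefore compute $\hat X_{j,i}=\hat X_{j+1,i'}+\hat Y_{j,i}$, with $\hat X_{j,0}=0$, and set $v_t=\hat X_{0,t}$.

Fix any competitor $w$, and let $E_{j,i}$ be the block averages of $x_t-w_t$. A block and its parent span at most $4\cdot2^j$ iterations. So the difference of their averages of $w$ has rank at most $k'$, and the minimum in (10) for $Y_{j,i}$ is at most $\|E_{j,i}-E_{j+1,i'}\|^2$.

In the sums below, $i\ge1$ ranges over blocks whose messages finish by time $T$. Every parent has at most two children, so Jensen's inequality gives

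$$\sum_i2^j\|E_{j,i}-E_{j+1,i'}\|^2\le4\sum_{t\le T}\|x_t-w_t\|^2 .$$

This holds for every $w$ on every run. Applying (10) conditionally to each block yields $\mathbb E\sum_i2^j\|Y_{j,i}-\hat Y_{j,i}\|^2\le16\,\mathbb E\,\mathrm{OPT}_T^{\mathcal C}$.

Put $N_j^2=\mathbb E\sum_i2^j\|X_{j,i}-\hat X_{j,i}\|^2$. Minkowski's inequality gives $N_j\le N_{j+1}+4(\mathbb E\,\mathrm{OPT}_T^{\mathcal C})^{1/2}$. Since $N_J=0$ and $N_0^2=\mathbb E\,\mathcal E_T$, the theorem follows. □

Competing with hindsight lets the method exploit structure that it has not been told about.

**Corollary 3.** *Let Assumption B hold and $\alpha\le1/(2L)$. Suppose there are a fixed orthonormal basis $(h_i)$ of $\mathbb R^{n_1}$ and positive numbers $\mu_i,\sigma_i$, all unknown to the method, such that $\|h_i^\top\nabla f\|\le\mu_i$ everywhere and $h_i^\top g_t$ has conditional variance at most $\sigma_i^2/B$. Then the method of Theorem 4 satisfies*

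$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(v_t)\|^2\le\frac{2\Delta}{\alpha T}+\frac{\alpha L\sigma^2}B+32J^2\alpha^2L^2V,\qquad V=\frac{32(\sum_i\mu_i^{2/3})^3}{k^2}+\frac{8(\sum_i\sigma_i)^2}{kB}.$$

*Proof.* Put

$$\varphi_i=\frac k4\Big(\frac{\mu_i^{2/3}}{\sum_j\mu_j^{2/3}}+\frac{\sigma_i}{\sum_j\sigma_j}\Big).$$

Let $T_i$ be the largest power of two that is at most $\max\{1,1/\varphi_i\}$. Then $\sum_i1/T_i\le2\sum_i\varphi_i=k$. Taking the indices in increasing order of $T_i$, we can give each a free residue class modulo $T_i$ in one of $k$ slots.

Let the competitor reset $h_i^\top w_t$ to $h_i^\top x_t$ at those times. Its increments have rank at most $k$, and component $i$ is never more than $1/\varphi_i$ iterations old. Therefore

$$\mathbb E\|x_t-w_t\|^2\le2\alpha^2\sum_i\Big(\frac{\mu_i^2}{\varphi_i^2}+\frac{\sigma_i^2}{B\varphi_i}\Big)\le\alpha^2V .$$

Combine this with Theorem 4 and with (9) for $\chi_t\equiv1$. □

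When the two sums in $V$ are bounded, the matrix dimensions enter the compression term only through the squared logarithm $J^2$.

## 6 Conclusion

Measured by total error on the same gradients, any $m$-bit compressor with a memoryless decoder can be matched, within any fixed factor above 1 and with probability $1-\delta$, by summing $O(m+\log(T/\delta))$ shared random linear measurements per iteration. Decoders with memory can be matched with a variable number of measurements. The accuracy of aggregation, which is an assumption in the analysis of gTop-$k$, can thus be guaranteed in this cumulative sense for every compressor. The price is decoding time. It remains open which compressors admit polynomial-time decoding with a constant error ratio.
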